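# Simultaneous confidence bands with missing covariates and many responses: full-data width without complete cases

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study nonparametric regression of $q$ always observed responses on $d$ covariates that may be missing in any pattern. The means have Hölder smoothness $s>1$, the design density is bounded above and below, and the errors are sub-Gaussian. The responses form $\lceil s\rceil$ conditionally independent groups, and the means in each group separate covariate values. The probability of recording a covariate may depend on unobserved values, but varies by at most a bounded factor. When $q$ and the numbers of recorded values are powers of the sample size $n$ above explicit thresholds, we construct an asymptotically exact simultaneous confidence band for all the curves. It is asymptotically as narrow as the undersmoothed local polynomial band computed from the full data, and no complete case is needed. For $d=1$ and $s=2$, up to logarithms, $n^{4/5}$ responses and $n^{1/5}$ recorded covariate values suffice, with no model for the missingness. We also find the minimax uniform rate up to logarithms, provided that this rate is polynomial, $q$ is at most polynomial in $n$, and some covariate is missing at least half of the time. In that range the thresholds cannot be improved by a power of $n$.

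*Key words and phrases:* Instrumental variable, Minimax rate, Missing not at random, Oracle efficiency, Simultaneous confidence band.

## 1. Introduction

A simultaneous confidence band (SCB) lets one judge the shape of a whole curve with a controlled error probability. For fully observed data the theory is well developed; see Bickel and Rosenblatt (1973), Johnston (1982), Claeskens and Van Keilegom (2003) and Chernozhukov et al. (2014).

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times\mathbb R^q$, where
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad m=(m_1,\dots,m_q)^T .$$
If the $m_j$ have smoothness $s$, the optimal uniform rate is $n^{-\lambda}$ up to a logarithm, with $\lambda=s/(2s+d)$ (Stone (1982)).

For $d=q=1$, Cai, Gu, Wang and Wang (2020) constructed an SCB when the covariate is missing at random (MAR). They weight the complete cases by fitted inverse selection probabilities, as in Wang et al. (1998), and match an oracle who knows these probabilities. Efromovich (2011) gave a minimax theory for a covariate that is MAR, and Breunig and Haan (2021) obtained bands under selective missingness by means of an instrument. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) derived nonparametric rates under non-monotone MAR.

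An oracle who knows the selection probabilities still cannot place an incomplete case in a kernel window. This paper asks when one can match the stronger oracle who *sees every covariate*. The question becomes real when each subject supplies many responses, such as test items or molecular measurements, because these carry information about $X$.

Suppose that about $n_0\ge0$ cases are complete, that the least often recorded covariate is seen about $n_*$ times, and that the selection probabilities are known up to a factor $1+\eta$. Under the conditions summarized in the abstract and stated in Section 2, the minimax uniform rate is, up to logarithms,
$$r_n=n^{-\lambda}+(n_*q)^{-\lambda}+n_*^{-s/d}+\eta\,q^{-1/2}+\min\{n_0^{-\lambda}+\eta,\ q^{-s/2}\}.\tag{1}$$
Here $0^{-\lambda}=\infty$. For bounded $q$, weighting the complete cases attains this rate. Once the second entry of the minimum is the smaller, the number of complete cases no longer matters. When the first term of (1) exceeds the next three and $q^{-s/2}$ by logarithmic factors, our band has asymptotically the full-data width, including the constant. This holds even if no two covariates are ever recorded together.

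Near the threshold, the responses locate $X_i$ only to within about one bandwidth, which is far larger than the width of the band. The imputation error therefore cannot be treated as a small remainder. We remove its effect by an instrumental variable version of local polynomial regression. This needs neither the error law nor smoothness of the design density.

The closest earlier work treats covariates that are never observed. Ramsay (1991) and Douglas (1997) smooth item responses against estimated abilities. Feng (2023) estimates the values $m_j(X_i)$ in a nonlinear factor model, splitting the responses into groups; the functions $m_j$ themselves are not identified there. Evdokimov and Zeleneev (2024) use an instrument to reduce the bias from a small measurement error to third or fourth order, assuming smooth densities.

Several of our tools are borrowed. The use of repeated measurements in polynomial regression goes back to Hausman et al. (1991). Our preliminary matching adapts the distance of Zhang et al. (2017), and one lower bound uses high-frequency perturbations as in Fan and Truong (1993). What is new is the calibration of the proxies from separately and selectively recorded covariates, the rate (1), and the band.

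Section 2 gives the main results and the implementation, and Section 3 contains concluding remarks. All proofs are in the Appendix.

## 2. Main Results

### 2.1 A new SCB for the mean functions

The vector $Y_i$ is always observed. For $1\le k\le d$, the indicator $\delta_{ik}$ records whether $X_{ik}$ is observed, and $\delta_{i0}=\prod_{k\ge1}\delta_{ik}$ indicates a complete case. The triples $(X_i,Y_i,\delta_i)$ are i.i.d. Put
$$\pi_k(x,y)=P(\delta_{ik}=1\mid X_i=x,Y_i=y),\qquad 0\le k\le d.$$

Fix $s>1$, let $\ell=\lceil s\rceil-1$, and partition the responses into known groups $B_0,\dots,B_\ell$. Estimators and bands are computed on the grid $\mathcal G=\{0,1/n,\dots,1\}^d$ and extended to the cube by the nearest grid point. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|m\|_\infty=\max_j\sup_x|m_j(x)|$, and $a_n\ll b_n$ for $a_n/b_n\to0$.

At $x\in\mathcal G$, group $l$ supplies a proxy for $X_i-x$, namely
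$$D_{il}=H_lY_i-\theta_l\in\mathbb R^d .$$
The $d\times q$ matrix $H_l$ has zero columns outside $B_l$ and is computed from the first $N=o(n)$ cases. Section 2.3 specifies $N$, $H_l$, the centres $\theta_l$, and crude imputations $\check X_i$.

Let $U(z)$ be the vector of monomials $z_{k_1}\cdots z_{k_a}$ with $k_1\le\dots\le k_a$ and $0\le a\le\ell$, starting with $1$. Given an ordering $(l_0,\dots,l_\ell)$ of the groups and a bandwidth $h$, let $R_i$ have the corresponding entries $h^{-a}D_{il_1,k_1}\cdots D_{il_a,k_a}$, and set
$$Z_i=h^{-d}K(D_{il_0}/h)\,U(D_{il_0}/h)\,1\{\|\check X_i-x\|\le1/\log n\}.$$
The *local fit* of a variable $V_i$ with weights $\omega_i$ is
$$\iota^T\hat\Gamma^{-1}\frac1n\sum_{i>N}\omega_iZ_iV_i,\qquad \hat\Gamma=\frac1n\sum_{i>N}\omega_iZ_iR_i^T,\qquad \iota=(1,0,\dots,0)^T.\tag{2}$$

Our estimator $\hat m_j(x)$ is the local fit of $Y_{ij}$ with $\omega_i=1$, for an ordering with $j\notin B_{l_0}$. Replacing every $D_{il}$ by $X_i-x$, dropping the indicator and using all $n$ cases gives the ordinary local polynomial estimator $\tilde m_j(x)$. This is the full-data oracle.

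In the following assumptions $M\ge2$ and $0<\kappa<1$ are fixed. The distribution may change with $n$, so the results hold uniformly.

**(A1)** The density of $X$ lies between $M^{-1}$ and $M$. Each $m_j$ belongs to $\mathcal H(s,M)$: its derivatives of orders $0,\dots,\ell$ are bounded by $M$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $M$.

**(A2)** $E\{\exp(t^T\varepsilon)\mid X\}\le\exp(M\|t\|^2)$ for all $t\in\mathbb R^q$. Given $X$, the error vectors of the $\ell+1$ groups are independent.

**(A3)** For every group $l$ and all $x,u$, one has $q^{-1}\sum_{j\in B_l}\{m_j(x)-m_j(u)\}^2\ge M^{-1}\|x-u\|^2$.

**(A4)** There are known $n_0,\dots,n_d\in[0,n]$ with $M^{-1}n_k/n\le\pi_k\le Mn_k/n$. Weights $w_{ik}$, possibly depending on all the observed data, satisfy with probability tending to one
$$(1+\eta)^{-1}\le w_{ik}\,\pi_k(X_i,Y_i)\le1+\eta\quad\text{whenever }\delta_{ik}=1,$$
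where $0\le\eta\le M$. We write $n_*=\min_{k\ge1}n_k$.

**(A5)** The kernel $K\ge0$ is Lipschitz and supported on the unit ball, and $K(0)>0$.

**(A6)** $n_*\ge n^\kappa$ and $n^\kappa\le q\le n^{1/\kappa}$.

Assumption (A2) allows heteroscedasticity, binary responses, and dependence within groups. Assumption (A3) is the identification condition. It does not require any curve to be monotone, and many curves may be constant.

In (A4), known selection probabilities give $\eta=0$. For a fitted MAR model, $\eta$ bounds the relative error of the fit. The constant weights $w_{ik}=n/n_k$ always satisfy (A4) with $\eta=M$, and they require neither MAR nor a model. The value $n_0=0$ is allowed.

For a sufficiently large constant $C_1\ge1$, define
$$g=\max\Big\{\Big(\frac{\log n}{n_*q}\Big)^{1/(2s+d)},\ \Big(\frac{C_1\log n}{n_*}\Big)^{1/d},\ \frac{\log n}{\sqrt q}\Big\},\qquad \gamma_n=g^s+\frac{\eta}{\sqrt q}+\frac1n .$$
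The positive constants $C_1,C,c$ depend only on $d,s,M,\kappa$ and $K$.

**Theorem 1.** *(a) Under (A1)–(A6), with $h=\max\{g,(\log n/n)^{1/(2s+d)}\}$, with probability tending to one,*
$$\|\hat m-m\|_\infty\le C\{(\log n/n)^\lambda+\gamma_n\}.$$

*(b) Assume (A1), (A4), (A5), the moment bound in (A2), $n_0\ge n^\kappa$ and $q\le n^{1/\kappa}$. With probability tending to one, the local polynomial estimator with weights $\delta_{i0}w_{i0}$ and bandwidth $(\log n/n_0)^{1/(2s+d)}$ has uniform error at most $C\{(\log n/n_0)^\lambda+\eta\}$.*

Part (b) is the familiar bound for weighting, recorded for comparison. For the band we need two more conditions.

**(B1)** $n^{-1/(d+2)}\log n\le h\ll(n\log n)^{-1/(2s+d)}$.

**(B2)** $qh^2\gg\log^3n$ and $\gamma_n\ll(nh^d\log n)^{-1/2}$.

For $d=1$ and $s=2$, (B1) covers the undersmoothing range of Cai et al. (2020).

**Theorem 2.** *Under (A1)–(A6), (B1) and (B2), with the same bandwidth in both estimators,*
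$$\|\hat m-\tilde m\|_\infty=o_p\{(nh^d\log n)^{-1/2}\}.$$

Using the $Z_i$ and $\hat\Gamma$ that define $\hat m_j(x)$, put
$$\hat\psi_{ijx}=\iota^T\hat\Gamma^{-1}Z_i\{Y_{ij}-\hat m_j(x)\}1\{i>N\},\qquad \hat\sigma_{jx}^2=\frac1n\sum_i\hat\psi_{ijx}^2 .$$
Let $G_1,\dots,G_n$ be independent standard normal multipliers. Let $\hat c_\alpha$ be the $(1-\alpha)$ quantile, given the data, of
$$\max_{j\le q,\ x\in\mathcal G}\Big|n^{-1/2}\sum_iG_i\hat\psi_{ijx}\Big|\Big/\hat\sigma_{jx}.$$
The proposed SCB is
$$\hat m_j(x)\pm n^{-1/2}\hat c_\alpha\hat\sigma_{jx}.\tag{3}$$
The same recipe applied to $\tilde m$ defines the full-data band.

**Theorem 3.** *Assume the conditions of Theorem 2 and $\operatorname{var}(\varepsilon_j\mid X)\ge M^{-1}$ for all $j$. Fix $\alpha\in(0,1)$. The probability that (3) contains $m_j(x)$ for all $j\le q$ and all $x\in[0,1]^d$ tends to $1-\alpha$. The ratio of its width to that of the full-data band tends to one in probability, uniformly in $j$ and $x$.*

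Substituting $h=n^{-1/(2s+d)}/\log n$ in (B1) and (B2) gives explicit thresholds.

**Corollary 1.** *Assume (A1)–(A6) and the variance bound of Theorem 3. With this bandwidth, the conclusions of Theorems 2 and 3 hold if*
$$q\ge n^{2/(2s+d)}\log^6n,\quad n_*q\ge n\log^6n,\quad n_*\ge n^{d/(2s+d)}\log^6n,\quad \eta\le \frac{q^{1/2}n^{-\lambda}}{\log^6 n}.\tag{4}$$

Take $s=2$ and ignore logarithms. For $d=1$, known selection probabilities and a fixed fraction of recorded values, $q=n^{2/5}$ suffices. With $q=n^{4/5}$, one needs only $n^{1/5}$ recorded values and constant weights. For $d=2$ and $q=n^{2/3}$, constant weights and $n^{1/3}$ values of each covariate suffice, even if the two covariates are never seen together.

### 2.2 Optimality

Fix any probability distribution $(\rho_r)$ on the subsets $r\subseteq\{1,\dots,d\}$. It is the nominal law of the set of recorded covariates. Put $n_0=n\rho_{\{1,\dots,d\}}$ and $n_k=n\sum_{r\ni k}\rho_r$. Let $q\ge d(\ell+1)$, with group sizes differing by at most one, and let $0\le\eta\le1$.

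Let $\mathcal P_n$ consist of the laws satisfying (A1)–(A3) and
$$(1+\eta)^{-1}n_k/n\le\pi_k\le(1+\eta)n_k/n,\qquad 0\le k\le d,$$
where $M$ is sufficiently large in terms of $d$ and $s$. On this class, (A4) holds with constant weights.

**Theorem 4.** *Suppose that $n_*\le n/2$, $q\le n^{1/\kappa}$ and $r_n\le n^{-\kappa}$. For all large $n$, every estimator $\bar m$ based on the observed data satisfies*
$$\sup_{\mathcal P_n}P\big(\|\bar m-m\|_\infty\ge c\,r_n\log^{-s/2}n\big)\ge1/3 .$$
*One of the two estimators in Theorem 1, chosen according to the minimum in (1), has error at most $Cr_n\log^sn$ with probability tending to one, uniformly over $\mathcal P_n$.*

The midline of a band is an estimator, so the lower bound also limits the width of bands with uniform coverage above $2/3$.

In this setting, if one of the last three conditions in (4) fails by a power of $n$, even the full-data rate is unattainable. The same is true of the first condition when $n_0\le n^{1-c}$. The next result shows that the first condition is needed for Theorem 2 even when a fixed fraction of the cases is complete.

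**Theorem 5.** *Assume (A5), (B1), $n_0\le n/2$ and $qh^2\to0$. There are laws in $\mathcal P_n$, with missingness independent of $(X,Y)$, and points $x_0$, such that no estimator based on the observed data satisfies $\bar m_1(x_0)-\tilde m_1(x_0)=o_p\{(nh^d)^{-1/2}\}$.*

### 2.3 Implementation

For $q$-vectors write $\langle u,v\rangle=u^Tv/q$ and $|v|_q=\langle v,v\rangle^{1/2}$. Set
$$N=\lceil n^{1-\kappa/2}\rceil,\quad s_1=\min(s-1,1),\quad \nu=n^{-\kappa/(4s+4d)},\quad \nu_0=\nu^{s_1/6},\quad \nu_t=\nu_0^{1+ts_1/2}.$$
Let $T$ be the least integer with $\nu_T\le1/n$; it does not depend on $n$. The cases $i\le N$ are the *pilot* cases. Undefined quantities, such as empty averages, are set to zero.

*Step 1: matching.* For $i\le n$ and a pilot case $i'\ne i$, let
$$\operatorname{dist}(i,i')=\max\{\langle Y_i-Y_{i'},Y_a-Y_b\rangle:\ a,b\le N,\ a,b\notin\{i,i'\}\}.$$
Set $\check X_{ik}=X_{i'k}$, where $i'$ minimizes this quantity among the pilot cases $i'\ne i$ with $\delta_{i'k}=1$.

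*Step 2: directions.* Let $\check m(u)$ be the average of $Y_i$ over the pilot cases with $\|\check X_i-u\|\le\nu^{1/3}$. Let $\check A$ be the $q\times d$ matrix of difference quotients of $\check m$ at $x$, with steps $\pm\nu^{1/6}$ that stay in the cube and with entries clipped to $[-M,M]$. Obtain $\check A_l$ by setting the rows outside $B_l$ to zero, and put $H_l=(\check A_l^T\check A_l)^{-1}\check A_l^T$.

*Step 3: centres.* Start from $\theta_l^{(0)}=H_l\check m(x)$. For $t=0,\dots,T-1$ and each $l,k$, obtain $\theta^{(t+1)}_{l,k}$ by subtracting from $\theta^{(t)}_{l,k}$ the local fit of $X_{ik}-x_k$. This fit uses the centres $\theta^{(t)}$, the weights $\delta_{ik}w_{ik}$, an ordering with $l_1=l$, and the bandwidth $g_t=\max(g,\nu_t\log n)$. All centres, including the initial ones, are rounded to the lattice $n^{-1}\mathbb Z^d$. Finally set $\theta_l=\theta_l^{(T)}$.

In Step 3 each covariate acts as a response, so one covariate at a time suffices. The residual noise in this regression has order $q^{-1/2}$, and it is the only noise on which a wrong weight can act.

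## 3. Concluding Remarks

With sufficiently many informative responses, the recorded covariates are needed only to attach a scale to positions that the responses already reveal. This explains why few values suffice, why they need not occur together, and why the selection bias falls from $\eta$ to $\eta q^{-1/2}$.

The results have limits. Assumption (A2) excludes a random effect shared by all responses, which is common in functional data. The bounds in Theorem 4 differ by logarithmic factors. The tuning depends on $s$, $\kappa$ and $M$ and was chosen for ease of proof; adaptation and finite-sample performance have not been studied.

## Appendix

Write $\tau=q^{-1/2}$. A bound holds *with high probability* (w.h.p.) if, for any fixed $A$, its constants can be chosen so that it fails with probability $O(n^{-A})$. We use polynomially many such bounds, so for one sufficiently large $A$ they hold simultaneously. The constant $C_1$ is chosen after $A$. Throughout, $n$ is large, and statements involving the weights are made on the event in (A4).

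### A.1 Calibration of the proxies and a linear expansion

Assumptions (A1)–(A6) are in force in this section. Let $m'(x)$ be the $q\times d$ Jacobian.

**Lemma A.1.** *W.h.p., $\max_i\|\check X_i-X_i\|\le C\nu^{1/2}$. Moreover, for all $x\in\mathcal G$ and all $l$, the entries of $H_l$ are at most $C/q$ in absolute value, and*
$$\|H_lm'(x)-I\|+\|H_l\{\check m(x)-m(x)\}\|\le C\nu_0 .$$

**Proof.** By (A2) and a net of the unit sphere, $|\varepsilon_a|_q\le C$ w.h.p. Conditioning on the covariates and on $\varepsilon_b$ then gives, for all $a\ne b$,
$$|\langle\varepsilon_a,\varepsilon_b\rangle|+|\langle\varepsilon_a,m(X_b)\rangle|\le C\tau\sqrt{\log n}\le\nu.\tag{A.1}$$
Also $N(n_k/n)\nu^d\ge n^{\kappa/4}$ for $k\ge1$, while $\nu^{-1}\le n^{\kappa/8}$. Apply Chernoff's bound to a partition into cubes of diameter between $\nu/2$ and $\nu$. W.h.p., for each $k\ge1$, every ball of radius $\nu$ centred in $[0,1]^d$ contains at least $\nu^{-1}$ pilot cases with $\delta_{ik}=1$.

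By (A.1), replacing each response by its conditional mean changes $\operatorname{dist}(i,i')$ by $O(\nu)$. Choosing $X_a$ and $X_b$ within $\nu$ of $X_i$ and $X_{i'}$, and using (A3) and (A1), gives
$$M^{-1}\|X_i-X_{i'}\|^2-C\nu\le\operatorname{dist}(i,i')\le C\|X_i-X_{i'}\|+C\nu .$$
The minimum in Step 1 is therefore $O(\nu)$, and the minimizer lies within $C\nu^{1/2}$ of $X_i$. This proves the first claim.

The average $\check m(u)$ thus involves at least $\nu^{-1}$ cases, all within $2\nu^{1/3}$ of $u$. Expanding the square and using (A.1), the average error over *any* set of at least $\nu^{-1}$ cases has squared $|\cdot|_q$ norm $O(\nu)$. Hence $\sup_u|\check m(u)-m(u)|_q\le C\nu^{1/3}$.

Each column of $\check A-m'(x)$ consequently has $|\cdot|_q$ norm at most $C(\nu^{1/6}+\nu^{s_1/6})\le C\nu_0$. Clipping only reduces this error. Letting $u\to x$ in (A3) now gives $q^{-1}\check A_l^T\check A_l\succeq(2M)^{-1}I$. So the entries of $H_l$ are $O(1/q)$, and $\|H_lv\|\le C|v|_q$. The remaining claims follow from $H_l\check A=I$. ∎

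For given centres, put $e_l=\theta_l-H_lm(x)$ and $\bar e=\max_l\|e_l\|$.

**Lemma A.2.** *Let $\tau\log n\le h\le\nu_0\log n$. W.h.p. the following bounds hold for all $x\in\mathcal G$, all orderings, and all lattice centres with $\bar e\le h/\sqrt{\log n}$.*

*(a) If $n_kh^d\ge C_1\log n$, the local fit of $X_{ik}-x_k$ with weights $\delta_{ik}w_{ik}$ differs from $e_{l_1,k}$ by at most*
$$C\big[h^s+(\nu_0+h)\bar e+\tau\{\log n/(n_kh^d)\}^{1/2}+\eta\tau\big].$$

*(b) If $nh^d\ge C_1\log n$ and $j\notin B_{l_0}$, the unweighted local fit of $Y_{ij}$ differs from $m_j(x)$ by at most*
$$C\big[h^s+\bar e+\{\log n/(nh^d)\}^{1/2}\big].$$

**Proof.** Condition on pilot cases for which the bounds on $H_l$ hold. There are polynomially many choices of $x$, $j$ and the centres, so we may fix them.

We treat both parts together. Write $V_i=v(X_i)+\varepsilon_i^V$, and let case $i$ be used when $\delta_i^V=1$. Given $(X_i,Y_i)$, this has probability $\pi_i\asymp n_V/n$.

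- In (a), $v(u)=u_k-x_k$, $\varepsilon_i^V=0$ and $n_V=n_k$. Put $\varsigma=\tau$.
- In (b), $v=m_j$, $\varepsilon_i^V=\varepsilon_{ij}$, $\delta_i^V=\pi_i=1$ and $n_V=n$. Put $\varsigma=1$.

Let $\beta=\{\log n/(n_Vh^d)\}^{1/2}\le C_1^{-1/2}$. All sums are over $i>N$.

*Localization.* Put $\Phi_l(u)=H_l\{m(u)-m(x)\}$ and $\xi_{il}=H_l\varepsilon_i$, so that
$$D_{il}=\Phi_l(X_i)-e_l+\xi_{il}.$$
By Lemma A.1, the components of $\Phi_l$ lie in $\mathcal H(s,C)$, and
$$\|\Phi_l(u)-(u-x)\|\le C(\nu_0+\|u-x\|^{s_1})\|u-x\|.\tag{A.2}$$
Given $X_i$, the $\xi_{il}$ are independent over $l$, centred, and sub-Gaussian with scale $C\tau$. Thus $\Xi_i=\max_l\|\xi_{il}\|\le C\tau\sqrt{\log n}=o(h)$ w.h.p.

If $Z_i\ne0$, then $\|X_i-x\|\le2/\log n$ and $\|D_{il_0}\|\le h$, so (A.2) gives $\|X_i-x\|\le2h$. Conversely, the last inequality makes the indicator in $Z_i$ equal to one. W.h.p. we may therefore replace that indicator by $J_i=1\{\|X_i-x\|\le2h\}$, and we do so from now on. Then $Z_i$ depends only on $X_i$ and the errors of group $l_0$.

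Put $z_i=(X_i-x)/h$ and $Z_i^\circ=h^{-d}K(z_i)U(z_i)$. By (A.2) and (A5), w.h.p.,
$$h^d\|Z_i-Z_i^\circ\|+J_i\|R_i-U(z_i)\|\le C\zeta J_i,\qquad \zeta=\nu_0+h^{s_1}+\frac{\tau\sqrt{\log n}+\bar e}{h}\to0.\tag{A.3}$$

*The matrix.* Let $W_i$ be a fixed function of $(X_i,Y_i)$ with $|W_i|\le h^{-d}J_iQ_i$, where $E(Q_i^p\mid X_i)\le p!\,b^p$ for all integers $p\ge1$. Then
$$E|\delta_i^VW_i/\pi_i|^p\le p!\,(Cb)^p\{n/(n_Vh^d)\}^{p-1},$$
and Bernstein's inequality gives, w.h.p.,
$$\Big|n^{-1}\sum\big(\delta_i^VW_i/\pi_i-EW_i\big)\Big|\le Cb\beta.\tag{A.4}$$
In particular, $n^{-1}\sum\omega_ih^{-d}J_i\le C$.

The matrix $\Gamma=E\{Z_i^\circ U(z_i)^T\}$ has eigenvalues in $[c,C]$. This holds at the boundary too, since $K(0)>0$ and the cube contains an orthant of a neighbourhood of $x$. By (A4) and (A.4), with $C_1$ large,
$$n^{-1}\sum\omega_iZ_i^\circ U(z_i)^T\succeq(1+M)^{-1}\{(1-N/n)\Gamma-C\beta I\}\succeq cI .$$
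By (A.3), $\hat\Gamma$ differs from the left side by $O(\zeta)$. Hence $\|\hat\Gamma^{-1}\|\le C$.

*Taylor expansion.* For $\mathbf k=(k_1\le\dots\le k_a)$ with $1\le a\le\ell$, let $P_{\mathbf k}=\Phi_{l_1,k_1}\cdots\Phi_{l_a,k_a}$. These functions lie in $\mathcal H(s,C)$. The matrix of their Taylor coefficients at $x$, of degrees $1,\dots,\ell$, is bounded and block triangular, with diagonal blocks $I+O(\nu_0)$. There are therefore bounded coefficients $c_{\mathbf k}$ such that
$$v(u)=v(x)+\sum_{\mathbf k}c_{\mathbf k}P_{\mathbf k}(u)+O(\|u-x\|^s),\tag{A.5}$$
and the vector $c_{(1)}$ of degree-one coefficients equals $\nabla v(x)+O(\nu_0)$. Define
$$v_0=v(x)+c_{(1)}^Te_{l_1},\qquad L_i=V_i-v_0-\sum_{\mathbf k}c_{\mathbf k}D_{il_1,k_1}\cdots D_{il_a,k_a}.$$
By (2), the local fit equals $v_0+\iota^T\hat\Gamma^{-1}n^{-1}\sum\omega_iZ_iL_i$.

Let $\mu(u)=E(L_i\mid X_i=u)$. By independence of the groups, this expectation replaces each $D_{il}$ by $\Phi_l(u)-e_l$. In degree one the shift $e_{l_1}$ is cancelled by $v_0$. In higher degrees the shifts contribute $O(h\bar e)$ when $\|u-x\|\le2h$. So (A.5) gives
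$$\Big\|n^{-1}\sum\omega_iZ_i\mu(X_i)\Big\|\le C(h^s+h\bar e).\tag{A.6}$$

*The noise.* Given $X_i$, the variable $F_i=L_i-\mu(X_i)$ is centred and independent of group $l_0$. Thus $E(Z_iF_i)=0$. On the event $\Xi_i\le1$ we have $|F_i|\le|\varepsilon_i^V|+C\Xi_i$, and this bound is conditionally sub-Gaussian with scale $C\varsigma$.

W.h.p. this event holds for all $i$. By the Cauchy–Schwarz inequality, restricting $Z_iF_i$ to it changes the expectation by $O(e^{-cq})$, which is smaller than every power of $n$. Hence (A.4) yields
$$\Big\|n^{-1}\sum(\delta_i^V/\pi_i)Z_iF_i\Big\|\le C\varsigma\beta,\qquad n^{-1}\sum(\delta_i^V/\pi_i)\|Z_i\|\,|F_i|\le C\varsigma.\tag{A.7}$$

In (b) the weights are exactly $\delta_i^V/\pi_i=1$. In (a) we have $|\omega_i-\delta_i^V/\pi_i|\le\eta\,\delta_i^V/\pi_i$. By the second bound in (A.7), this adds at most $C\eta\tau$, however the weights were computed. Finally, $v_0=e_{l_1,k}+O(\nu_0\bar e)$ in (a), and $v_0=m_j(x)+O(\bar e)$ in (b). ∎

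**Lemma A.3.** *W.h.p. the final centres satisfy $\bar e\le C\gamma_n\le Cg/\log n$ for all $x\in\mathcal G$.*

**Proof.** By (A6), $g\le\nu$. Also $g\ge\tau\log n$ and $g\ge(\log n)/n$. Since $s>1$, it follows that $\gamma_n\le Cg/\log n$.

We show by induction that $\bar e^{(t)}\le C(\nu_t+\gamma_n)$, where the constant may grow with $t\le T$. For $t=0$ this follows from Lemma A.1. If it holds at step $t$, then $\bar e^{(t)}\le Cg_t/\log n$. Lemma A.2(a) therefore applies with bandwidth $g_t$, and it covers data-dependent centres because it is simultaneous over the lattice.

The definition of $g$ gives $\tau\{\log n/(n_kg_t^d)\}^{1/2}\le g^s$. Including the rounding error,
$$\bar e^{(t+1)}\le C\{g_t^s+(\nu_0+g_t)\bar e^{(t)}+\gamma_n\}.$$
Here $g_t^s\le g^s+\nu_t\nu_0^{s_1}\log^sn\le g^s+\nu_{t+1}$, and $\nu_0+g_t\le\nu_0^{s_1/2}$. This completes the induction. Finally, $\nu_T\le1/n\le\gamma_n$. ∎

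From now on $\beta=\{\log n/(nh^d)\}^{1/2}$. For a sufficiently small $c>0$, put
$$\psi_{ijx}=\iota^T\Gamma^{-1}Z_i^\circ\varepsilon_{ij},\qquad \zeta_n=(\tau\sqrt{\log n}+\gamma_n)/h+n^{-c}.$$

**Lemma A.4.** *Under (B1) and (B2), $\zeta_n\log n\to0$, and w.h.p., uniformly in $j$ and $x\in\mathcal G$,*
$$\hat m_j(x)-m_j(x)=n^{-1}\sum_{i=1}^n\psi_{ijx}+O(h^s+\gamma_n+\zeta_n\beta).$$
*The same expansion holds for $\tilde m_j(x)$ with remainder $O(h^s+\beta^2)$; for a single $j$ this needs no condition on $q$ or on the missingness. Both remainders are $o\{(nh^d\log n)^{-1/2}\}$.*

**Proof.** By (B1), $h$ and $\beta$ are bounded by negative powers of $n$, and $nh^{d+2}\ge\log^3n$. So (B2) gives $\gamma_n/h\ll\log^{-2}n$ and $\zeta_n\log n\to0$. The last assertion follows from this, (B1) and (B2).

By Lemma A.3, the proof of Lemma A.2(b) applies with $\zeta\le C\zeta_n$, and gives $\hat\Gamma=\Gamma+O(\zeta_n)$. For fixed lattice centres, decompose
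$$Z_iL_i=Z_i^\circ\varepsilon_{ij}+Z_i\mu(X_i)+(Z_i-Z_i^\circ)\varepsilon_{ij}+Z_i(F_i-\varepsilon_{ij}).$$
Sum over $i>N$ and divide by $n$.

- The first term is $O(\beta)$ by (A.4).
- The second is $O(h^s+\gamma_n)$ by (A.6).
- Given the covariates and the errors of group $l_0$, the third is sub-Gaussian with scale $Cn^{-1}(\sum\|Z_i-Z_i^\circ\|^2)^{1/2}\le C\zeta_n(nh^d)^{-1/2}$. It is therefore $O(\zeta_n\beta)$.
- The fourth is $O(\tau\beta)$ by the argument for (A.7), with $\varsigma=\tau$.

Moreover, w.h.p.,
$$\sum_{i\le N}J_i\le C(Nh^d+\log n)\le\zeta_n^2\,nh^d/\log n.\tag{A.8}$$
Adding the pilot cases to the first sum thus changes it by $O(\zeta_n\beta)$. This proves the expansion of $\hat m_j$.

For $\tilde m_j$, repeat the argument with $D_{il}=X_i-x$ and $N=0$. The third and fourth terms vanish, and $\hat\Gamma=\Gamma+O(\beta)$. ∎

### A.2 Proofs of the theorems in Section 2

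**Proof of Theorem 1.** Part (a) follows on $\mathcal G$ from Lemmas A.3 and A.2(b). Extension to the cube adds $O(1/n)$.

For (b), repeat the proof of Lemma A.2 with $D_{il}=X_i-x$, $N=0$, $V_i=Y_{ij}$ and $\delta_i^V=\delta_{i0}$. Now $Z_i=Z_i^\circ$, $\bar e=0$ and $F_i=\varepsilon_{ij}$, and no localization or truncation is needed. The error is at most $C[h^s+\{\log n/(n_0h^d)\}^{1/2}+\eta]$, as claimed. ∎

**Proof of Theorem 2.** Subtract the two expansions in Lemma A.4. ∎

**Proof of Theorem 3.** We use the following results of Chernozhukov et al. (2017, Proposition 2.1, Section 4 and Lemma A.1). Let $W_i\in\mathbb R^p$ be i.i.d. and centred. Suppose each coordinate has variance one and satisfies $E|W_{ia}|^{2+r}\le B^r$ for $r=1,2$ and $E\exp(|W_{ia}|/B)\le2$. Suppose also that $B^2\log^7(pn)/n\to0$, and let $\Upsilon$ be the largest absolute coordinate of a centred Gaussian vector with the same covariance. Then:

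1. The Kolmogorov distance between $\max_a|n^{-1/2}\sum_iW_{ia}|$ and $\Upsilon$ tends to zero.
2. The same holds, in probability, for the conditional law of $\max_a|n^{-1/2}\sum_iG_i(W_{ia}-\bar W_a)|$.
3. $\sup_tP(|\Upsilon-t|\le u)\le Cu\sqrt{\log p}$.

The variance bound and (A5) give $\sigma_{jx}^2=E\psi_{ijx}^2\asymp h^{-d}$. The results therefore apply to $W_i=(\psi_{ijx}/\sigma_{jx})_{j,x}$, with $p=q(n+1)^d$ and $B=Ch^{-d/2}$.

By (A.3) and Lemma A.4, w.h.p.,
$$|\hat\psi_{ijx}-\psi_{ijx}|\le C\zeta_nh^{-d}J_i(1+|\varepsilon_{ij}|),\qquad i>N.$$
For $i\le N$, use (A.8) and $\max|\varepsilon_{ij}|\le C\sqrt{\log n}$. Together with (A.4), these bounds give, uniformly in $j$ and $x$,
$$n^{-1}\sum_i(\hat\psi_{ijx}-\psi_{ijx})^2\le C\zeta_n^2\sigma_{jx}^2,\qquad \hat\sigma_{jx}/\sigma_{jx}=1+O(\zeta_n).\tag{A.9}$$

The maximum in item 1 is $O_p(\sqrt{\log n})$. By Lemma A.4 and (A.9), it differs from $\sup_{j,x}\sqrt n\,|\hat m_j(x)-m_j(x)|/\hat\sigma_{jx}$ by $o_p(\log^{-1/2}n)$.

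Given the data, each coordinate of our bootstrap vector differs from the corresponding coordinate in item 2 by a centred Gaussian variable with standard deviation $O(\zeta_n)$. The maxima thus differ by $O_p(\zeta_n\sqrt{\log n})=o_p(\log^{-1/2}n)$.

By item 3, both differences are negligible in Kolmogorov distance. With probability tending to one, $\hat c_\alpha$ therefore lies between the $1-\alpha\pm o(1)$ quantiles of $\Upsilon$, and the coverage tends to $1-\alpha$.

The same argument applies to the full-data band, with the same $\sigma_{jx}$ and $\Upsilon$. By Gaussian concentration, both critical values are within $O_p(1)$ of the median of $\Upsilon$. This median tends to infinity, because coordinates at points more than $2h$ apart are uncorrelated. Together with (A.9), this proves the claim about widths. ∎

**Proof of Theorem 4.** Since $r_n\le n^{-\kappa}$, the number $n_*$ is at least a positive power of $n$. The same is true of $q$ if the minimum in (1) is $q^{-s/2}$, and of $n_0$ otherwise. The upper bound follows from Theorem 1(a) or 1(b), applied with a smaller $\kappa$.

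For the lower bound we use Le Cam's method. Suppose two laws in $\mathcal P_n$ have mean functions at distance at least $\Delta$, and their observed samples are within $1/3$ in total variation. Then every estimator errs by at least $\Delta/2$, with probability at least $1/3$, under one of them. It suffices to treat each term of (1).

Attach each response $j$ to a covariate $k(j)$, cyclically within each group, with $k(1)=1$. In each group, every covariate receives at least $q/\{2d(\ell+1)\}$ responses. Unless stated otherwise, the pattern is independent of $(X,Y)$ and has law $(\rho_r)$. Write $p_0,p_1$ for the two densities of $(X,Y)$. The constant $c$ is chosen small.

*Construction I: changing one curve.* Under $p_0$, $X$ is uniform and the responses are conditionally independent. The first is Bernoulli with mean $1/4+x_1/2$, and response $j\ge2$ is $N(x_{k(j)},1)$.

Choose a real Schwartz function $\vartheta$ with $\vartheta(0)=1$ whose Fourier transform is supported on $1\le|t|\le2$. Put $\vartheta_h(u)=\vartheta\{(u-1/2)/h\}$. Obtain $p_1$ by adding $\Delta\prod_k\vartheta_h(x_k)$ to the first mean, with $\Delta=ch^s$. Both laws satisfy (A1)–(A3), and
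$$|p_1/p_0-1|\le C\Delta,\qquad \int(p_1-p_0)^2/p_0\le C\Delta^2h^d.\tag{A.10}$$
With $h=n^{-1/(2s+d)}$, even the full samples are within $Cc$ in total variation. This gives the term $n^{-\lambda}$.

Now let $h\le\tau_*:=\tau/(3\sqrt{\log n})$ and $h^s\le n^{-\kappa}$. Consider a pattern in which covariate $k$ is missing. The difference $p_1-p_0$ is a product over the covariates, apart from a sign determined by the first response. At most $q$ Gaussian responses are attached to $k$. Adding more can only increase the $L^1$ distance, and their average is sufficient. Hence the marginals of $p_0$ and $p_1$ for this pattern are within
$$C\big\|(\vartheta_h1_{[0,1]})*\varphi_\tau\big\|_1\le Ce^{-\tau^2/(4h^2)}+C\int_{[0,1]^c}|\vartheta_h|\le Cn^{-2}\tag{A.11}$$
in $L^1$, where $\varphi_\tau$ is the $N(0,\tau^2)$ density. For the first inequality, apply $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)$ to $u=\vartheta*\varphi_{\tau/h}$, whose Fourier transform is $\hat\vartheta(t)e^{-t^2\tau^2/(2h^2)}$. The second uses the rapid decay of $\vartheta$.

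By (A.10) and (A.11), the squared Hellinger distance between the observed samples is at most $Cn_0\Delta^2h^d+C/n$. It is small when $h^s=\min(n_0^{-\lambda},\tau_*^s)$.

If $\eta>0$, take instead $h^s=\min(\eta,\tau_*^s)$ and change the mechanism under $p_1$. Give the complete pattern the subdensity $(n_0/n)p_0$, and give every other pattern $r$ the subdensity
$$\rho_r\{p_0+(p_1-p_0)/(1-n_0/n)\}.$$
These sum to $p_1$. Since $n_0\le n/2$ and $\Delta\le c\eta$, the conditional pattern probabilities are $\rho_r\{1+O(c\eta)\}$, so the law lies in $\mathcal P_n$. Complete cases now have the same subdensity under both laws, and (A.11) bounds the total variation between the samples by $C/n$.

These two choices of $h$ give the last term of (1), up to a factor $C\log^{s/2}n$.

*Construction II: changing the scale of one covariate.* Relabel the covariates so that $n_1=n_*$. Under $p_0$, let $X$ be uniform and let all responses be conditionally independent $N(x_{k(j)},1)$ variables. Take a smooth $\vartheta_0$ supported inside the ball of radius $1/2$, with $\vartheta_0(0)=1$. With $x_0$ the centre of the cube, $h\le1$ and $\Delta\le ch^s$, put
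$$S(x)=\big(x_1+\Delta\vartheta_0\{(x-x_0)/h\},\ x_2,\dots,x_d\big).$$
This is a diffeomorphism of the cube with Jacobian $I+O(c)$.

Under $p_1$, let $X$ have density $\det S'$ and replace the mean $m$ by $m\circ S$. Then (A1)–(A3) hold, and the two means are at least $\Delta$ apart. Since $S(X)$ is uniform under $p_1$, the law of $Y$ together with covariates $2,\dots,d$ is unchanged. Only cases with the first covariate recorded can distinguish the two laws. We make three choices.

First, take $h=(n_*q)^{-1/(2s+d)}$ and $\Delta=ch^s$. If $h\ge\tau$, the Kullback–Leibler divergence between the observed samples is at most
$$Cn_*\Delta^2h^d(h^{-2}+q)\le Cc^2 .$$
This gives the term $(n_*q)^{-\lambda}$. If $h<\tau$, that term is at most $\min(n_0^{-\lambda},q^{-s/2})$ and has already been covered.

Second, take $h=(8n_*)^{-1/d}$ and $\Delta=ch^s$. The densities differ only when $X$ lies in a ball that has probability at most $h^d$ under each. The total variation between the samples is at most $n_*h^d=1/8$. This gives the term $n_*^{-s/d}$.

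Third, take $h=1$ and $\Delta=c\eta\tau/\sqrt{\log n}$. Under either law,
$$|\log(p_0/p_1)|\le C(\Delta+\sqrt q\,\Delta|G|+q\Delta^2)$$
for a standard normal variable $G$. This is at most $\eta/4$ except with probability $n^{-2}$. Let $\Lambda$ be $p_0/p_1$ clipped to $[1-\eta/2,1+\eta/2]$. Then $\|\Lambda p_1-p_0\|_1\le3n^{-2}$.

Put $\bar\rho=n_*/n\le1/2$. Under $p_1$, use the conditional pattern probabilities
$$\rho_r\Lambda\quad\text{if }1\in r,\qquad \rho_r(1-\bar\rho\Lambda)/(1-\bar\rho)\quad\text{if }1\notin r .$$
They sum to one and lie between $(1-\eta/2)\rho_r$ and $(1+\eta/2)\rho_r$, so the law belongs to $\mathcal P_n$. If $\Lambda p_1$ were equal to $p_0$, the observed laws would coincide, because $p_0$ and $p_1$ agree after integration over $x_1$. The samples are therefore within $C/n$ in total variation. This gives the term $\eta q^{-1/2}$, up to a factor $C\sqrt{\log n}$. ∎

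**Proof of Theorem 5.** Use the law $p_0$ of Construction I, and let $x_0$ be a grid point nearest the centre. Given the observed data, let $X_i'$ be a conditionally independent copy of $X_i$. The new full sample has the same law and the same observed data as the original one.

If $\bar m$ had the stated property, the oracle estimates from the two full samples would differ by $o_p\{(nh^d)^{-1/2}\}$. Write $\psi_i=\psi_{i1x_0}$, and $\psi_i'$ for its value in the new sample. The expansion of $\tilde m_1$ in Lemma A.4 would give
$$n^{-1}\sum_i(\psi_i-\psi_i')=o_p\{(nh^d)^{-1/2}\}.\tag{A.12}$$

Up to a factor between $1/4$ and $3/4$, the conditional density of a missing covariate is proportional to $\exp\{-q'(u-w)^2/2\}$ on $[0,1]$, for some $w$ and some $0\le q'\le q$. Moving from $u\in[1/4,3/4]$ in the direction of $w$ by at most $\tau/4$ decreases this function by at most a constant factor. The conditional density is therefore at most $C/\tau$ on $[1/4,3/4]$.

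For an incomplete case, it follows that $\psi_i'\ne0$ has conditional probability at most $Ch/\tau\to0$, given $X_i$ and the observed data. A case is incomplete with probability at least $1/2$, independently of $(X_i,Y_i)$. Hence
$$E(\psi_i-\psi_i')^2\ge\{1/2-o(1)\}E\psi_i^2\ge ch^{-d}.$$
The differences are i.i.d., centred and bounded by $Ch^{-d}$, and $nh^d\to\infty$. The Lindeberg central limit theorem then contradicts (A.12). ∎
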